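# Prophet Inequalities for the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much a prediction can be worth in the Bahncard problem when trips are independent, as they are in the benchmarks used to evaluate learning-augmented algorithms. We compare the offline optimum with a threshold rule, called CSUM, that knows only the distribution of the input. For i.i.d. daily fares and for Poisson trips, the sharp ratio is $1/(1-(1-\beta)\kappa^*)$, where $\beta$ is the discount factor and $\kappa^*=0.222336\ldots$ comes from Erlang's loss formula. For independent fares within one validity period, the sharp constant is $0.2807\ldots$ and comes from the Dickman distribution. For arbitrary independent fares, it lies between $0.301$ and $0.357$. All three results improve on the constant $1/e$ given by the optimal randomized algorithm.

## 1 Introduction

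A Bahncard costs $C$, and for a period of length $T$ it lowers every ticket price $p$ to $\beta p$, where $0\le\beta<1$. In the Bahncard problem, trips are revealed one at a time and the traveler must decide when to purchase cards [1]. The best competitive ratio is $2-\beta$ for deterministic algorithms and $e/(e-1+\beta)$ for randomized ones [1, 2].

Zhao, Tang, Chen and Deng [3] give the traveler a prediction of the total fare in the next period of length $T$. Their algorithm PFSUM is $2/(1+\beta)$-competitive when the predictions are perfect. They evaluate it on commuters, whose daily fares are i.i.d., and on occasional travelers, whose trips are separated by exponential gaps.

On such inputs, past trips reveal nothing about future trips except their distribution. A predictor therefore adds value only if it has information about the realized future. This raises a question. *When trips are independent, how much can any prediction save over knowing the distribution alone?* No algorithm beats the offline optimum OPT, so the question asks for a prophet inequality.

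To state the answer, write
$$\rho_\beta(\kappa):=\frac1{1-(1-\beta)\kappa}.$$
A ratio of $\rho_\beta(\kappa)$ means that complete foresight removes at most a fraction $(1-\beta)\kappa$ of the expected cost. The consistency of PFSUM is $\rho_\beta(1/2)$, and the optimal randomized ratio is $\rho_\beta(1/e)$. To our knowledge, the latter is also the best previous guarantee for each class of inputs considered here.

For i.i.d. daily fares and for Poisson trips, CSUM purchases a card whenever it has none and the current fare reaches a fixed threshold. We prove that
$$\mathbb E[\mathsf{CSUM}]\le\rho_\beta(\kappa^*)\,\mathbb E[\mathsf{OPT}]+C,$$
where
$$\kappa^*:=\max_{1\le a\le2}\frac{4a^2(a+3)}{(a^2+2a+2)(a^3+3a^2+6a+6)}=0.222336\ldots,\tag{1}$$
and that no online algorithm achieves a smaller constant. We also find the sharp constant for every fixed number of days $T$, and we treat non-identical distributions. In the following summary, $\gamma_E$ is Euler's constant.

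| Input | $\kappa$ | Ratio for $\beta=0$ | Source |
|---|---|---|---|
| Arbitrary | $1/e$ | $1.582$ | [1, 2] |
| Independent fares | between $0.301$ and $0.357$ | between $1.432$ and $1.553$ | Theorem 4.12 |
| Independent fares within one period | exactly $e^{-\gamma_E}/2$ | $1.390$ | Theorem 4.11 |
| I.i.d. daily fares, or Poisson trips | exactly $\kappa^*$ | $1.286$ | Theorem 4.8 |

The analysis rests on two facts. In the worst case, every fare is either zero or exactly at its threshold. On stationary inputs of this form, the saving of OPT is the traffic lost by a telephone exchange whose capacity exceeds its offered load by exactly one line.

## 2 Related Work

**The Bahncard problem.** Fleischer [1] introduced the problem, gave the optimal deterministic algorithm SUM, and proved the randomized lower bound. Karlin, Kenyon and Randall [2] matched that bound. Timm and Storandt [4] studied several kinds of cards and proposed the traveler profiles adopted in [3]. Algorithms with predictions appear in [3, 5, 6], where the guarantees are for adversarial sequences. Our description of OPT is the greedy solution of the standard dual program. This program appears in [5], and Coester and Turoczy [7] use a greedy dual for the related parking permit problem.

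**Prophet inequalities and stochastic ski rental.** Prophet inequalities originate with Krengel and Sucheston [8]. Hill and Kertz [9] obtained sharp constants by spreading distributions in a way that preserves the online value and helps the prophet. Lemma 4.4 is an instance of their idea. For selecting one item of minimum cost, no constant ratio is possible even with i.i.d. costs [10]. Distributional work on ski rental, such as [11, 12], takes the length of the season to be random and the rental price to be fixed. In our setting the prices are random and the purchase expires.

The optimality of CSUM among online algorithms is routine dynamic programming. Our contribution is its comparison with OPT.

## 3 Preliminaries

We use the terminology of [1, 3]. Request $i$ has time $t_i$ and fare $p_i\ge0$, where $t_1<t_2<\cdots$. A card purchased at time $t$ is valid in $[t,t+T)$. We may assume that cards are purchased only at requests that find no valid card, because any other purchase can be postponed. Let
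$$F_i=\{j>i:t_j<t_i+T\},\qquad R_i=\{j<i:t_j>t_i-T\}.$$

We scale money so that the break-even point $\gamma=C/(1-\beta)$ equals $1$. Let $P=\sum_ip_i$. The *base cost* $\mathsf{ALG}_0$ of an algorithm is its number of cards plus the sum of the fares that it pays in full. Then
$$\mathsf{ALG}=\beta P+(1-\beta)\mathsf{ALG}_0,\qquad \mathsf{OPT}=\beta P+(1-\beta)\mathsf{OPT}_0,\tag{2}$$
where $\mathsf{OPT}_0$ is the minimum base cost.

**Input models.** All fares have finite means, and a zero fare represents the absence of a trip.

- *Independent:* the times $t_1,\dots,t_n$ are fixed and the fares are independent.
- *Single season:* the input is independent and $t_n<t_1+T$. This includes cards that never expire.
- *Daily:* $t_i=i$ for $i=1,\dots,H$, the fares are i.i.d., and $T\ge2$ is an integer.
- *Poisson:* the times form a Poisson process of rate $\lambda$ on $[0,H]$, with i.i.d. fares independent of the times.

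We call the last two models *stationary*. For them, let $\nu=T-1$ and $\nu=\lambda T$, respectively.

An online algorithm knows the distribution of the input and sees $p_i$ before acting on request $i$. The *prophet ratio* of a model is the least $r$ such that every input distribution in it admits an online algorithm with $\mathbb E[\mathsf{ALG}]\le r\,\mathbb E[\mathsf{OPT}]$. In the stationary models we allow an additive term $o(H)$.

**Two classical results.** In a *loss system* with $n$ servers, an arrival occupies a free server for time $T$, and is blocked if no server is free. For Poisson arrivals of rate $a/T$, the long-run fraction of blocked arrivals is given by Erlang's formula [13]:
$$B(n,a)=\frac{a^n/n!}{\sum_{j=0}^na^j/j!},\qquad\text{so that}\qquad \frac1{B(n,a)}=1+\frac{n}{a\,B(n-1,a)}.\tag{3}$$

Next, take a Poisson process on $(0,1]$ with intensity $dx/x$, and let $D_\sigma$ be the sum of its points in $(\sigma,1]$. The law of $D_0$ is the Dickman distribution. Its density equals
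$$\delta:=e^{-\gamma_E}=0.561459\ldots$$
on $[0,1]$ and is at most $\delta$ everywhere [14].

**Lemma 3.1.** *Define recursively $r_i=\sum_{j\in R_i}z_j$ and $z_i=\min\{p_i,1-r_i\}$. Then $\mathsf{OPT}_0=\sum_iz_i$.*

*Proof.* Since $r_i\le r_{i-1}+z_{i-1}\le1$, we have $0\le z_i\le p_i$. If $i$ is the last request covered by a card, the values $z_j$ covered by that card sum to at most $r_i+z_i\le1$. Hence every solution has base cost at least $\sum_iz_i$.

For the converse, use induction on the number $n$ of requests. If $z_n=p_n$, pay for request $n$ and remove it. Otherwise $r_n+z_n=1$, so cover $R_n\cup\{n\}$ with one card and remove these requests. In both cases the remaining values $z_j$ are unchanged. ∎

## 4 Algorithms for Independent Trips

### 4.1 Initial Attempt

The algorithm FSUM of [3] purchases a card when the predicted total fare in $[t,t+T)$ is at least $1$. The obvious way to use a distribution is to give FSUM the conditional expectation of this total.

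This has no bounded ratio when $\beta=0$. Take $T=2$ and daily fares equal to $1/\epsilon$ with probability $\epsilon$ and to $\epsilon$ otherwise. The expected next fare exceeds $1$, so FSUM pays $1/2$ per day in the long run. OPT pays at most $2\epsilon$ per day in expectation. The mean overstates the importance of a large future fare, since a card can be purchased when that fare arrives.

### 4.2 Second Attempt

PFSUM additionally requires the total fare in $(t-T,t]$ to be at least $1$. On independent inputs, this test can be costly even if the predictions are perfect.

**Proposition 4.1.** *Consider Poisson trips with $\lambda T=1$ and a constant fare $s\in(1/2,1)$. As $s\to1$, the long-run ratio of PFSUM with perfect predictions to OPT is at least $1+\frac{1-\beta}{e(1+\beta)}-o(1)$.*

*Proof.* Split the trips into clusters at gaps of length at least $T$. A cluster has $e$ trips on average. The rule that always purchases covers two trips per card on average, so it uses $e/2$ cards per cluster.

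PFSUM pays for the first trip of a cluster in full. With probability $1-1/e$ there is a second trip, and from that trip onward the cluster is distributed like a new one. PFSUM then acts like the always-purchase rule, except that it may pay $s$ instead of $1$ at the last trip. Its expected base cost per cluster is therefore at least
$$s\big(1+(1-1/e)\,e/2\big)=s(1+1/e)\,e/2.$$
The claim follows from (2). ∎

For $\beta=0$, this ratio is $1+1/e>1.367$. The next algorithm guarantees $1.286$ on every stationary input without any prediction.

### 4.3 CSUM Algorithm

CSUM (Capped SUM) ignores the past and caps each future fare before taking expectations. In the independent model, define backward in time
$$\theta_i=1-\sum_{j\in F_i}y_j,\qquad y_i=\mathbb E\min\{p_i,\theta_i\}.\tag{4}$$
These thresholds lie in $[0,1]$, because $\theta_i\ge\theta_{i+1}-y_{i+1}\ge0$. In the stationary models, let every $\theta_i$ be the unique $\theta\in(0,1]$ with
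$$\theta+\nu\,\mathbb E\min\{p,\theta\}=1.\tag{5}$$

*When CSUM has no valid card, it purchases one at request $i$ if and only if $p_i\ge\theta_i$.*

Write $w_i=\min\{p_i,\theta_i\}$ and $Y=\mathbb E\sum_iw_i$. The next three lemmas apply to all four models.

**Lemma 4.2.** *For an online algorithm, let $I$ be the set of requests at which it purchases and $J$ the set of requests that it pays in full. Then*
$$\mathbb E[\mathsf{ALG}_0]=Y+\mathbb E\Big[\sum_{i\in I}(\theta_i-p_i)^++\sum_{i\in J}(p_i-\theta_i)^+\Big]+\varepsilon,$$
*where $\varepsilon=0$ for the thresholds (4), and $0\le\varepsilon\le1$ for the threshold (5). Both sums vanish for CSUM.*

*Proof.* In the stationary models, continue the request process beyond $H$ for accounting purposes. Given the history through request $i$, the expectation of $\sum_{j\in F_i}w_j$ is $1-\theta_i$.

A purchase at $i$ costs $1=w_i+(\theta_i-p_i)^++(1-\theta_i)$. In expectation, we may replace the last term by $\sum_{j\in F_i}w_j$. A full payment costs $w_i+(p_i-\theta_i)^+$. In this way every $w_j$ of the actual input is counted exactly once. The remaining terms belong to requests in $(H,H+T)$, and their expectation is at most $1-\theta$. ∎

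Call an input *critical* if $p_i\in\{0,\theta_i\}$ for every $i$. On a critical input $\mathbb EP=Y$. By (2) and Lemma 4.2, every online algorithm then has $\mathbb E[\mathsf{ALG}]\ge Y$.

**Lemma 4.3.** *If $\mathbb E[\mathsf{OPT}_0]\ge(1-\kappa)Y$ with $0\le\kappa<1$, then*
$$\beta\,\mathbb EP+(1-\beta)Y\le\rho_\beta(\kappa)\,\mathbb E[\mathsf{OPT}].$$
*For a critical input, equality in the hypothesis gives equality in the conclusion.*

*Proof.* Let $A$ be the left-hand side. Then $A\ge Y$, with equality for critical inputs. By (2),
$$\mathbb E[\mathsf{OPT}]\ge A-(1-\beta)\kappa Y\ge(1-(1-\beta)\kappa)A.\qquad∎$$

**Lemma 4.4.** *For every input there is a critical input in the same model with the same thresholds, the same $Y$, and no larger $\mathbb E[\mathsf{OPT}_0]$.*

*Proof.* Given the input, independently set $p_i'=\theta_i$ with probability $w_i/\theta_i$, and $p_i'=0$ otherwise. If $\theta_i=0$, set $p_i'=0$. The expected capped fares are unchanged, so the thresholds and $Y$ are unchanged.

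For fixed times, $\mathsf{OPT}_0$ is a minimum of nondecreasing affine functions of the fares. It is therefore nondecreasing and concave. Jensen's inequality gives
$$\mathbb E[\mathsf{OPT}_0(p')]\le\mathbb E[\mathsf{OPT}_0(w)]\le\mathbb E[\mathsf{OPT}_0(p)].\qquad∎$$

It remains to find the largest fraction of the base cost that OPT can save on a critical input. Consider a critical stationary input, and let $q=\Pr(p=\theta)$ and $a=\nu q$. Equation (5) becomes
$$1/\theta=1+a.$$
We may assume $q>0$. In the daily model we may also assume $q<1$, since otherwise every fare is $1/T$ and $\mathsf{OPT}_0=P=Y$. Write $m=\lfloor a\rfloor$ and $\varphi=a-m$.

**Proposition 4.5.** *Let $\pi_n$ be the long-run blocking fraction of an $n$-server loss system fed by the requests of positive fare. Put $\ell=(1-\varphi)\pi_{m+1}+\varphi\pi_{m+2}$. Then $\mathbb E[\mathsf{OPT}_0]\ge(1-\ell)Y$ for every $H$, and $\mathbb E[\mathsf{OPT}_0]/Y\to1-\ell$ as $H\to\infty$.*

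*Proof.* Take $m+1$ large servers of capacity $1$ and one small server of capacity $\varphi$. Their total capacity is $1+a=1/\theta$. Each request of positive fare occupies a large server for time $T$ if one is free. Otherwise it occupies the small server if that is free.

In every case, the capacity taken is the minimum of $1$ and the total free capacity. By induction, it equals $z_i/\theta$, with $z_i$ as in Lemma 3.1.

The large servers alone form a loss system with $m+1$ servers. All the servers together form a loss system with $m+2$ servers. Thus, for a request of positive fare,
$$\frac{p_i-z_i}{\theta}=(1-\varphi)\,\mathbf 1[\text{blocked in the first system}]+\varphi\,\mathbf 1[\text{blocked in the second system}].$$
This proves the limit.

Solutions on consecutive time intervals can be combined, so $o(H):=\mathbb E[\mathsf{OPT}_0]$ is subadditive in $H$. Hence $o(H)/H\ge o(kH)/(kH)$ for every positive integer $k$. Since $Y$ is proportional to $H$, letting $k\to\infty$ proves the inequality. ∎

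In the Poisson model, $\ell$ equals
$$L(a):=(1-\varphi)B(m+1,a)+\varphi B(m+2,a).$$
For the daily model, define
$$b_0=1,\qquad b_n=\frac{(T-n)\,q\,b_{n-1}}{n(1-q)+Tq\,b_{n-1}}\quad(1\le n\le T),\tag{6}$$
and, with $a=(T-1)q$,
$$\kappa_T:=\sup_{0<q<1}\big[(1-\varphi)b_{m+1}+\varphi b_{m+2}\big].$$
For example, $\kappa_2=\max_q q(1-q)/(1+q)=3-2\sqrt2$. The following two propositions are proved in Appendixes A.1 and A.2.

**Proposition 4.6.** *In the daily model, $\pi_n=b_n\le B(n,a)$ for $0\le n\le T$. For fixed $a$ and $n$, $b_n\to B(n,a)$ as $T\to\infty$.*

**Proposition 4.7.** *The maximum of $L(a)$ over $a>0$ is $\kappa^*$, and $0\le\kappa^*-\frac{432}{1943}<10^{-7}$.*

Together, these statements give our main result.

**Theorem 4.8.** *The prophet ratio is $\rho_\beta(\kappa^*)$ in the Poisson model and $\rho_\beta(\kappa_T)$ in the daily model with validity $T$. CSUM attains both ratios with additive term at most $C$. Moreover, $\sup_T\kappa_T=\lim_{T\to\infty}\kappa_T=\kappa^*$.*

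*Proof.* Let $\kappa$ be the stated constant for the model. Lemma 4.4 and Propositions 4.5 to 4.7 give $\mathbb E[\mathsf{OPT}_0]\ge(1-\kappa)Y$ for every input. Lemmas 4.2 and 4.3 then give the upper bound, with additive term $(1-\beta)\varepsilon\le C$.

For the lower bound, let the fare be $1/(1+\nu q)$ with probability $q$ and zero otherwise. This input is critical. Every online algorithm has expected cost at least $Y$, whereas $\mathbb E[\mathsf{OPT}]/Y\to1-(1-\beta)\ell$. Now optimize over $q$, and in the Poisson model also over $\lambda$. The last assertion follows from Propositions 4.6 and 4.7. ∎

The distribution need not be known in advance.

**Corollary 4.9.** *In the daily model, there is a deterministic algorithm that knows only $C$, $\beta$ and $T$ and has expected cost at most $\rho_\beta(\kappa_T)\,\mathbb E[\mathsf{OPT}]+C(2+\sqrt{TH})$.*

*Proof.* On day $i\ge2$, use the threshold $\hat\theta_i$ that solves (5) for the empirical distribution of the first $i-1$ fares. Set $\hat\theta_1=1$. Day $i$ contributes at most $|\hat\theta_i-\theta|$ to the sums in Lemma 4.2.

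The left-hand side of (5) has slope at least $1$. With $y=\mathbb Ew_1$, this gives
$$|\hat\theta_i-\theta|\le\nu\,\Big|\frac1{i-1}\sum_{j<i}w_j-y\Big|.$$
Also $\nu^2\operatorname{Var}(w_1)\le\nu^2\theta y=\nu\theta(1-\theta)\le T/4$. Hence
$$\sum_i\mathbb E|\hat\theta_i-\theta|\le1+\sum_{j=1}^{H-1}\sqrt{T/(4j)}\le1+\sqrt{TH}.$$
The rest is as in Theorem 4.8. ∎

The short-term prediction of [3] can capture most of the saving that Theorem 4.8 allows. Take Poisson trips with $\lambda T=a\le1$ and constant fare $1/(1+a)$, and run FSUM with perfect predictions. Each request that finds no card begins a block of length $T$ whose expected total fare is $1$. FSUM has base cost $1/(1+a)$ on the block if it contains no further trip, and $1$ otherwise. It therefore saves a fraction $ae^{-a}/(1+a)$ of the best online base cost. At $a=3/5$, this exceeds $0.205$.

### 4.4 Non-Identical Distributions

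The thresholds (4) allow a large capped fare only when little expected fare follows it. The next lemma turns this restriction into a comparison with the Dickman distribution.

**Lemma 4.10.** *Let $0\le\sigma=a_0\le a_1\le\dots\le a_n=1$. Let $X_j\in[0,a_j]$ be independent with $\mathbb EX_j=a_j-a_{j-1}$. For every convex function $\Phi$,*
$$\mathbb E\,\Phi\Big(\sum_jX_j\Big)\le\mathbb E\,\Phi(D_\sigma)\qquad\text{and}\qquad\mathbb E\,\Phi(\sigma+D_\sigma)\le\mathbb E\,\Phi(D_0).$$

*Proof.* Discard the indices with $a_j=a_{j-1}$. By the rounding used in Lemma 4.4, we may assume $X_j\in\{0,a_j\}$. Then $\Pr(X_j=0)=a_{j-1}/a_j$.

The Poisson process has no point in $(a_{j-1},a_j]$ with the same probability $a_{j-1}/a_j$. The sum of its points there has mean $a_j-a_{j-1}$. Thus the conditional expectation of this sum, given whether the interval is empty, has the law of $X_j$. These intervals are disjoint, so Jensen's inequality gives the first claim. The second follows from $\sigma+D_\sigma=\mathbb E[D_0\mid D_\sigma]$. ∎

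**Theorem 4.11.** *The prophet ratio of the single-season model is $\rho_\beta(\delta/2)$, and CSUM attains it.*

*Proof.* Here $\mathsf{OPT}_0=\min\{1,P\}$ and $\theta_j=1-\sum_{k>j}y_k$. Put $\sigma=1-Y=\theta_1-y_1\ge0$. Lemma 4.10 applies with $a_j=\theta_j$ and $X_j=w_j$, and gives
$$Y-\mathbb E[\mathsf{OPT}_0]\le\mathbb E\Big(\sum_jw_j-1\Big)^+\le\mathbb E(D_\sigma-1)^+=\mathbb E(1-D_\sigma)^+-\sigma.$$
We show that the last expression is at most $\delta(1-\sigma)/2$.

**Case I.** $\sigma\le1/2$. By the second part of Lemma 4.10,
$$\mathbb E(1-D_\sigma)^+\le\mathbb E(1+\sigma-D_0)^+\le\delta(1+\sigma)^2/2.$$
Since $\delta<4/7$,
$$\frac{\delta(1+\sigma)^2}{2}-\sigma-\frac{\delta(1-\sigma)}2=\sigma\Big(\frac{\delta(3+\sigma)}2-1\Big)\le0.$$

**Case II.** $\sigma>1/2$. The interval $(\sigma,1]$ is empty with probability $\sigma$, and any two points in it sum to more than $1$. Hence
$$\mathbb E(1-D_\sigma)^+-\sigma=\sigma\int_\sigma^1(1-x)\frac{dx}x\le\frac{(1-\sigma)^2}2\le\frac{\delta(1-\sigma)}2.$$

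Lemmas 4.2 and 4.3 now give the upper bound.

For tightness, let $\xi_i$ be independent Bernoulli variables with means $1/i$, and let $p_i=i\xi_i/n$ for $i\le n$. Then $\theta_i=i/n$ and $y_i=1/n$, so the input is critical and $Y=1$. It is well known that
$$\frac1n\sum_{i\le n}i\xi_i\to D_0\quad\text{in distribution.}\tag{7}$$
Indeed, the proof of Lemma 4.10 represents the left-hand side as a conditional expectation of $D_0$, and the two variances are $(n-1)/(2n)$ and $1/2$. Therefore $\mathbb E[\mathsf{OPT}_0]\to\mathbb E\min\{1,D_0\}=1-\delta/2$. ∎

Within a single season, FSUM with perfect predictions coincides with OPT. Theorem 4.11 thus gives the exact worst-case value of the prediction used in [3] for this model.

The last theorem shows that expiry makes the constant strictly larger, while independence still keeps it strictly below $1/e$.

**Theorem 4.12.** *The prophet ratio of the independent model is $\rho_\beta(\kappa_{\rm ind})$ for an absolute constant $\kappa_{\rm ind}$, and CSUM attains it. Moreover,*
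$$0.301<\frac{5+4\delta}{24}\le\kappa_{\rm ind}\le\frac{\zeta}{1+\zeta}<0.357,\qquad\text{where}\quad\zeta=\frac12\int_0^1\frac{ds}{1-\delta s(1-s)}.$$

*Proof.* Let $\kappa_{\rm ind}$ be the supremum of $1-\mathbb E[\mathsf{OPT}_0]/Y$ over critical independent inputs with $Y>0$. It does not depend on $T$, since time can be rescaled. The first assertion follows from Lemmas 4.2 to 4.4. The two bounds are proved in Appendixes A.3 and A.4. ∎

## 5 Numerical Comparison

The table evaluates the guarantees at the three discount factors used in the experiments of [3]. The entries are proved bounds rounded to three decimals, not simulation results. The first three rows hold for every request sequence. The last row is a long-run ratio of expectations on stationary inputs.

| Algorithm | $\beta=0.8$ | $\beta=0.6$ | $\beta=0.2$ |
|---|---|---|---|
| SUM [1] | 1.200 | 1.400 | 1.800 |
| PFSUM with perfect predictions [3] | 1.111 | 1.250 | 1.667 |
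| Optimal randomized algorithm [2] | 1.079 | 1.173 | 1.417 |
| CSUM | 1.047 | 1.098 | 1.216 |

For $\beta=0.8$, no predictor can lower the long-run cost of CSUM by more than $4.5\%$, whatever the fare distribution.

The threshold is also easy to compute. Consider the commuters of [3] with Lomax fares of shape $2$ and scale $50$, and with $\beta=0.8$, $T=10$ and $C=100$. In the original units, (5) reads $\theta+450\theta/(50+\theta)=500$. CSUM therefore purchases a card when it has none and the day's fare is at least $50\sqrt{10}\approx158$.

## 6 Discussions and Conclusions

We have determined the largest possible value of foresight in the Bahncard problem for i.i.d. daily fares, for Poisson trips, and for a single season of independent fares. On the stationary inputs, CSUM is optimal among prediction-free algorithms up to the price of one card. It is therefore a natural baseline for separating the benefit of a prediction from the benefit of learning the distribution.

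Our guarantees rely on independence and do not replace the adversarial guarantees of SUM or PFSUM. We have also not determined $\kappa_{\rm ind}$ exactly, and closing the gap in Theorem 4.12 remains open.

## A Appendix

### A.1 Proof of Proposition 4.6

**Proposition Restated.** In the daily model, $\pi_n=b_n\le B(n,a)$ for $0\le n\le T$. For fixed $a$ and $n$, $b_n\to B(n,a)$ as $T\to\infty$.

**Proof.** The cases $n=0$ and $n=T$ are immediate, so let $1\le n\le T-1$. Record the admissions of the last $T-1$ days in a binary word $x$, and let $|x|\le n$ be its number of ones. This defines a Markov chain. Its stationary distribution is unique, since the zero word is reachable from every state.

Put $\alpha=q/(1-q)$. Give $x$ the weight $\alpha^{|x|}$ if $|x|<n$, and the weight $(1-q)\alpha^n$ if $|x|=n$. A transition corresponds to a word $v$ of length $T$ with $|v|\le n$, and leads from the prefix of $v$ to its suffix. In every case, the weight of the prefix times the transition probability is $(1-q)\alpha^{|v|}$. The words $0x$ and $1x$ entering $x$ have the same numbers of ones as the words $x0$ and $x1$ leaving it. Hence the weights are stationary.

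An arrival is independent of the state and is blocked exactly when $|x|=n$. With $u_j=\binom{T-1}j\alpha^j$, we get
$$\frac1{\pi_n}=1+\frac{\sum_{j<n}u_j}{(1-q)u_n}.$$
The same formula for $n-1$ gives $\sum_{j<n}u_j=u_{n-1}\big(q+(1-q)/\pi_{n-1}\big)$. Also $(1-q)u_n/u_{n-1}=(T-n)q/n$. Therefore
$$\frac1{\pi_n}=1+\frac{n\,(q\pi_{n-1}+1-q)}{(T-n)\,q\,\pi_{n-1}},\tag{8}$$
which is the recursion (6).

In the stationary system with $n-1$ servers, the expected number of admissions in $T-1$ days is $a(1-\pi_{n-1})$. This is at most $n-1$. Consequently,
$$(T-1)(q\pi_{n-1}+1-q)=T-1-a(1-\pi_{n-1})\ge T-n.$$
By (8), $1/\pi_n\ge1+n/(a\pi_{n-1})$. Induction with (3) gives $\pi_n\le B(n,a)$.

Finally, with $q=a/(T-1)$ and $T\to\infty$, the recursion (8) converges to the recursion in (3). ∎

### A.2 Proof of Proposition 4.7

**Proposition Restated.** The maximum of $L(a)$ over $a>0$ is $\kappa^*$, and $0\le\kappa^*-\frac{432}{1943}<10^{-7}$.

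**Proof.** Write $B(n,a)=a^n/Q_n$, where $Q_0=1$ and $Q_n=a^n+nQ_{n-1}$. We first treat $[1,2]$. We then show that $L(a)<2/9$ elsewhere, which suffices because $2/9=432/1944$.

**Case I.** $1\le a\le2$. Expanding gives $L(a)=4a^2(a+3)/(Q_2Q_3)$, which is the function in (1). Thus
$$g(a):=\frac4{L(a)}=a^2+2a+8+\frac{24}{a(a+3)}+\frac{12}{a^2(a+3)}.$$
The last two terms are convex, so $g''\ge2$. We have $g(3/2)=1943/108$ and $g'(3/2)=-1/243$. Hence
$$\frac{1943}{108}-\frac1{4\cdot243^2}\le\min_{[1,2]} g\le\frac{1943}{108},$$
which gives the stated estimate of $\kappa^*$.

**Case II.** $0<a\le1$. Here $L(a)=2a/(Q_1Q_2)$. Using $a^2\ge a-1/4$,
$$\frac2{L(a)}=a^2+3a+4+\frac2a\ge\frac{15}4+4a+\frac2a\ge\frac{15}4+4\sqrt2>9.$$

**Case III.** $2\le a\le3$. Here $L(a)=6a^3(a^2+6a+12)/(Q_3Q_4)$. With $t=a-2$,
$$\begin{aligned}Q_3Q_4-27a^3(a^2+6a+12)={}&336-416t+360t^2\\&+t^3(a^4+13a^3+69a^2+194a+308).\end{aligned}$$
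The quadratic has negative discriminant, so the expression is positive.

**Case IV.** $3\le a\le4$. Here $L(a)=8a^4(a^3+9a^2+36a+60)/(Q_4Q_5)$. With $t=a-3$,
$$\begin{aligned}&Q_4Q_5-36a^4(a^3+9a^2+36a+60)=62928+46881t\\&\qquad+t^2(a^7+15a^6+97a^5+347a^4+657a^3+579a^2+1401a+8955)>0.\end{aligned}$$

**Case V.** $a\ge4$. For an integer $k\ge4$, the first five terms of $1/B(k+1,a)$ give
$$\frac1{B(k+1,a)}\ge\sum_{i=0}^4s_i(k/a)^i,$$
where $s_0=1$, $s_1=s_2=1+1/k$, $s_3=1-1/k^2$ and $s_4=(1-1/k^2)(1-2/k)$. We have
$$S:=\sum_is_i=5-\frac2{k^2}+\frac2{k^3}\ge4.9,\qquad\sum_iis_i=10-\frac5k-\frac7{k^2}+\frac8{k^3}\in[S,2S].$$
The weighted AM–GM inequality yields $1/B(k+1,a)\ge4.9\,(k/a)^\iota$ for some $\iota\in[1,2]$. Applying this with $k=m$ and $k=m+1$, we obtain
$$\begin{aligned}4.9\,L(a)&\le(1-\varphi)\Big(\frac am\Big)^2+\varphi\,\frac a{m+1}\\&=1+\varphi(1-\varphi)\Big(\frac2m-\frac1{m+1}\Big)+\frac{\varphi^2(1-\varphi)}{m^2}\\&\le1+\frac3{40}+\frac1{108}<4.9\cdot\frac29.\qquad∎\end{aligned}$$

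### A.3 Proof of the Upper Bound in Theorem 4.12

**Claim Restated.** Every critical independent input satisfies $Y\le(1+\zeta)\,\mathbb E[\mathsf{OPT}_0]$, and $\zeta<0.553$.

**Proof.** Use $r_i$ and $z_i$ from Lemma 3.1, and put $Z=\sum_iz_i=\mathsf{OPT}_0$.

*Step 1: an identity for $Y$.* By (4), $\sum_iy_ir_i=\sum_jz_j(1-\theta_j)$. Since $p_i\in\{0,\theta_i\}$ is independent of $r_i$, we also have $\theta_i\,\mathbb Ez_i=y_i\,\mathbb E\min\{\theta_i,1-r_i\}$. Hence
$$Y-\mathbb EZ=\sum_i\big(y_i\,\mathbb E(1-r_i)-\theta_i\,\mathbb Ez_i\big)=\sum_iy_i\,\mathbb E(1-r_i-\theta_i)^+.$$
Pointwise, $p_i(1-r_i-\theta_i)^+=z_i(1-r_i-z_i)$. Therefore
$$Y=2\,\mathbb EZ-\mathbb E\sum_iz_i(r_i+z_i).\tag{9}$$
It suffices to show that the last expectation is at least $(1-\zeta)\,\mathbb EZ$.

*Step 2: counting pairs.* Divide $[0,Z]$ into consecutive pieces of lengths $z_1,z_2,\dots$. For a point $u$ in piece $i$, let $x(u)$ be its distance to the right end of the piece. Put
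$$h(u)=r_i+z_i-x(u),\qquad f(u)=x(u)+\sum_{j\in F_i}z_j.$$
Both quantities lie in $[0,1]$. Call two points *close* if the times of their requests differ by less than $T$. The points close to $u$ extend a distance $h(u)$ to its left and $f(u)$ to its right.

On $[0,1]$, define
$$k(s)=\frac{1-s}{1-\delta s(1-s)},\qquad K(h)=\int_0^hk(s)\,ds.$$
Since $1/k(s)=1/(1-s)-\delta s$ is increasing and $k(0)=1$, the function $K$ is increasing, concave and $1$-Lipschitz. Symmetry gives $K(1)=\zeta$.

Integrating $k(v-u)$ over close pairs $u<v$ in the two possible orders gives $\int K(h(u))\,du=\int K(f(u))\,du$. Thus
$$\sum_iz_i(r_i+z_i)=\int_0^Z\big(h+x-K(h)+K(f)\big)\,du.\tag{10}$$

*Step 3: bounding the future term.* Let $c_i=\sum_{j\in F_i}p_j$. If some $j\in F_i$ has $z_j<p_j$, then $r_j+z_j=1$, and hence $r_i+z_i+\sum_{j\in F_i}z_j\ge1$. Otherwise $\sum_{j\in F_i}z_j=c_i$. In both cases,
$$f\ge\min\{1-h,\;x+c_i\}.$$

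For $j\in F_i$, put $a_j=\theta_i+y_{i+1}+\dots+y_j$. The last of these numbers is $1$. The members of $F_i$ after $j$ belong to $F_j$, so $p_j\le\theta_j\le a_j$. Lemma 4.10, with $\sigma=\theta_i$, now gives $\mathbb E\,\Psi(\theta_i+c_i)\ge\mathbb E\,\Psi(D_0)$ for every concave $\Psi$.

Condition on $p_1,\dots,p_i$. This fixes piece $i$ and the values $h$ and $x$ on it, and leaves the law of $c_i$ unchanged. We claim that on this piece
$$\mathbb E[K(f)\mid p_1,\dots,p_i]\ge\int_0^{1-h}k(s)(1-\delta s)\,ds-(z_i-x).\tag{11}$$

If $z_i=\theta_i$, take $\Psi(c)=K(\min\{1-h,c\})$. Then $K(f)\ge\Psi(\theta_i+c_i)-(z_i-x)$. Since $\Pr(D_0>s)=1-\delta s$ on $[0,1]$, the integral in (11) equals $\mathbb E\,\Psi(D_0)$, and the claim follows. If $0<z_i<\theta_i$, then $r_i+z_i=1$. In that case $f\ge x=1-h$, and (11) is immediate.

*Step 4: conclusion.* Substitute (11) into (10). The term $2x-z_i$ integrates to zero over piece $i$. The remaining integrand is
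$$G(h)=h-K(h)+\int_0^{1-h}k(s)(1-\delta s)\,ds.$$
By the choice of $k$,
$$G'(h)=1-\frac{(1-h)+h\big(1-\delta(1-h)\big)}{1-\delta h(1-h)}=0.$$
Hence $G\equiv G(1)=1-\zeta$, and (9) gives $Y\le(1+\zeta)\,\mathbb EZ$.

Finally, $1/(1-v)\le1+v+v^2/(1-\delta/4)$ for $0\le v\le\delta/4$. Therefore
$$\zeta\le\frac12\Big(1+\frac\delta6+\frac{\delta^2}{30(1-\delta/4)}\Big)<0.553.\qquad∎$$

### A.4 Proof of the Lower Bound in Theorem 4.12

**Claim Restated.** $\kappa_{\rm ind}\ge(5+4\delta)/24$.

**Proof.** Let $n=3m$ and $T=n$, and consider days $1,\dots,m+n$. Each of the first $m$ days has fare $1/n$. Day $m+i$ has fare $i\xi_i/n$, with $\xi_i$ as in (7). Every fare has mean $1/n$. By (4), the threshold is $i/n$ on day $m+i$ and $1/n$ on each of the first $m$ days. Thus the input is critical and $Y=\mathbb EP=4/3$.

Put $M_j=\big(\sum_{i\le j}i\xi_i-j\big)/n$. For $0\le k\le m$, a card purchased on day $m+1-k$ covers a total fare of $1+M_{n-k}$. Hence
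$$P-\mathsf{OPT}_0\ge W_m,\qquad\text{where }W_k=\max\{0,M_n,M_{n-1},\dots,M_{n-k}\}.$$
By (7), $\mathbb EW_0=1-\mathbb E\min\{1,1+M_n\}\to\delta/2$.

For $1\le k\le m$, suppose that $M_{n-k}>0$ and that $\xi_i=0$ for all $n-k<i\le n$. Then $M_j$ decreases by $1/n$ at each step after $n-k$. Since $M_{n-k}$ is a positive multiple of $1/n$, we get $W_k-W_{k-1}=1/n$.

The two conditions are independent. By (7), the probability of the first tends to $1-\delta$, uniformly in $k\le m$. The second has probability $\prod_{i=n-k+1}^n(1-1/i)=1-k/n$. Since $W_k\ge W_{k-1}$ always holds,
$$\liminf_{n\to\infty}\mathbb EW_m\ge\frac\delta2+(1-\delta)\int_0^{1/3}(1-x)\,dx=\frac{5+4\delta}{18}.$$
Dividing by $Y=4/3$ proves the claim. ∎
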